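# Dual approximation for the precedence constrained knapsack problem in open-pit mines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the precedence constrained knapsack problem (PCKP) with values of both signs, on the precedence structures of three-dimensional open-pit mines. These include all orders defined by a convex slope cone in $\mathbb R^3$, and hence all partial orders of dimension three. For every $\varepsilon>0$ we give a deterministic algorithm that finds a pit whose net value is *at least the optimal value*, and that exceeds each capacity by a factor of at most $1+\varepsilon$. The running time is quasi-polynomial when $\varepsilon$ and the number of knapsack constraints are fixed and the values are integers with polylogarithmically many digits. The weights may be arbitrary nonnegative integers. As a consequence, the PCKP polyhedron of a mine admits approximate separation in quasi-polynomial time, with the same relaxation of the capacities and no restriction to a particular family of inequalities.

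*Keywords:* Precedence constrained knapsack problem; Open-pit mining; Dual approximation; Lift-and-project.

## 1 Introduction

This paper concerns the *precedence constrained knapsack problem* (PCKP) as it arises in open-pit mining. The data include a set $\mathcal N$ of $n\ge2$ items and an acyclic directed graph $G=(\mathcal N,\mathcal S)$. An arc $(i,j)$ means that $i$ may be chosen only together with $j$. Item $i$ has an integer value $c_i$, of either sign, and nonnegative integer weights $a_i^1,\dots,a_i^m$. For positive integer capacities $b^1,\dots,b^m$ the problem is

$$
\text{(PCKP)}\qquad
\begin{aligned}
\max\quad & cx &&&& (1)\\
\text{s.t.}\quad & a^kx\le b^k && k=1,\dots,m && (2)\\
& x_i\le x_j && (i,j)\in\mathcal S && (3)\\
& x\in\{0,1\}^{\mathcal N}. &&&& (4)
\end{aligned}
$$

The usual PCKP has $m=1$. Let $P$ be the feasible set, and let $P_\varepsilon$ be the feasible set when every capacity is multiplied by $1+\varepsilon$.

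In a mine the items are blocks of rock, the arcs keep the pit walls stable, and (2) limits the tonnage mined or processed. Ore has positive value and waste has negative value. Without (2) the problem reduces to a minimum cut (Picard [20]). Pricing a capacity produces nested pits, but their sizes can jump from far below the capacity to far above it. This is known as the *gap problem* (Meagher et al. [18]).

Much of the work on the PCKP strengthens its linear relaxation. Boyd [5], Park and Park [19] and van de Leensel et al. [21] study lifted cover inequalities. Boland et al. [4] obtain facets from cliques of conflicting items, and propose separation as a subject for further work. Espinoza et al. [7] develop separation methods. For nonnegative values, fully polynomial approximation schemes are known for trees (Johnson and Niemi [12]) and for two-dimensional orders (Kolliopoulos and Steiner [14]), while the general problem is hard to approximate (Hajiaghayi et al. [10]). Negative values add a separate difficulty, since losing a small fraction of the revenue can mean losing all of the profit.

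We show that in a mine no value need be lost if the capacities may be exceeded slightly. Mines are defined in Section 2. They include three-dimensional block models with any convex slope cone. Given a mine and $\varepsilon\in(0,1]$, our algorithm finds

$$y\in P_\varepsilon\quad\text{with}\quad cy\ \ge\ \max\{cx:x\in P\}$$

in time $L^{(m\log(2nc_{\max})/\varepsilon)^{O(1)}}$. Here $L$ is the input length and $c_{\max}=\max\{1,\max_i|c_i|\}$. This is a dual approximation in the sense of Hochbaum and Shmoys [11]. To our knowledge, no such guarantee has been published for three-dimensional mines. The nearest result we know is the polynomial-time scheme of Fox et al. [8] for planar bisection. It relaxes both the cost and the balance, and it relies on planar duality. The precedence graph of a mine can contain arbitrarily large complete minors.

Section 2 introduces mines and the one topological property of them that we use. Section 3 shows how to cover a large pit by small pits at little extra cost. Section 4 presents the algorithm, and Section 5 applies it to separation and compares it with the cover and clique approaches.

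Several tools come from earlier work. Bounding a separator by counting crossings in a multicommodity flow is due to Biswal et al. [3]; see also Matoušek [17]. We also use region growing [15], lift-and-project [1], and the ellipsoid method in the manner of Carr et al. [6]. Branching until conditioning has little effect is adapted from global correlation rounding [2].

## 2 Notation and Properties of Mines

### 2.1 Summary of Notation

Table 1 collects the notation. Logarithms written $\log$ are binary. A function evaluated at a set $X$ is evaluated at its characteristic vector $\chi_X$, and for a vector $w$ we write $w(X)=\sum_{j\in X}w_j$.

| Notation | Definition |
|---|---|
| $A_i$ | the items reachable from $i$ in $G$, including $i$; we say that $i$ *requires* them |
| pit | a set $X$ with $A_i\subseteq X$ for all $i\in X$ |
| band | a set $U\setminus T$, where $T\subseteq U$ are pits |
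| $\mathcal K(X)$ | the cone of $z\in\mathbb R^X_{\ge0}$ with $z_i\le z_j$ for all arcs $(i,j)$ inside the band $X$ |
| pit of $X$ | a subset of $X$ whose characteristic vector lies in $\mathcal K(X)$ |
| $O$ | the polytope $\mathcal K(\mathcal N)\cap[0,1]^{\mathcal N}$ |
| $d_z$ | distance in the undirected graph on $X$ in which arc $(i,j)$ has length $z_j-z_i$, for $z\in\mathcal K(X)$ |
| $\Lambda$ | $\lceil\log(4n)\rceil$, which is at least $1+\ln(3n)$ |

Table 1: Summary of Notation

A pit of a band is again a band. A directed path between two items of a band $X$ stays in $X$. Hence $z_i\le z_j$ whenever $z\in\mathcal K(X)$, $i,j\in X$ and $i$ requires $j$. The level sets $\{z\ge t\}$ are pits of $X$, and $z$ is the integral of their characteristic vectors over $t>0$.

### 2.2 Mines

**Definition 1.** *An instance is a **mine** if $G$ can be drawn in the plane, with items as points and arcs as curves joining their ends, so that the following holds. Whenever the curves of $(i,j)$ and $(i',j')$ meet, $j'\in A_i$ or $j\in A_{i'}$. Points may coincide, and curves may overlap or be constant.*

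The drawing is a plan view. The definition says that of two arcs which meet in plan, one lies above the other. Our algorithm does not need the drawing.

**Lemma 1.** *An instance is a mine in each of the following cases.*

1. *The items are points of $\mathbb R^3$, and $j\in A_i$ if and only if $j-i\in K$, where $K\neq\{0\}$ is a convex cone that contains the origin and no line.*
2. *The items are partitioned into columns, each totally ordered by precedence, and contracting every column to a vertex leaves a planar graph.*

*Proof.* In the first case, call a direction in $K$ upward, and project the arcs along it as straight segments. Suppose that $p\in[i,j]$ and $p'\in[i',j']$ have the same projection, with $p'$ at or above $p$. Then $j'-i=(j'-p')+(p'-p)+(p-i)\in K$.

In the second case, use a plane embedding of the contracted graph. Two arcs that meet have ends $p$ and $p'$ in a common column, say with $p'\in A_p$. Then $j'\in A_{p'}\subseteq A_p\subseteq A_i$. □

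Taking $K$ to be an orthant gives all partial orders of dimension at most three. The second case includes planar precedence graphs, and block models on a square grid of columns whose slopes vary with position and depth.

Call two undirected walks in $G$ **linked** if an item on one of them requires an item on the other.

**Lemma 2.** *In a mine, let $t_1,\dots,t_5$ be items, and for $r<s$ let $W_{rs}$ be a walk joining $t_r$ and $t_s$. Then two of these walks with disjoint index pairs are linked.*

*Proof.* If two items coincide, say $t_1=t_2$, then $W_{13}$ and $W_{24}$ share an item. Otherwise every walk contains an arc, and the drawing gives a continuous map from $K_5$ to the plane. By the van Kampen–Flores theorem [16], every such map sends two disjoint edges to intersecting sets. Definition 1 shows that the corresponding walks are linked. □

### 2.3 Cost Functions

**Definition 2.** *A **cost function** on a band $X$ is a linear function*

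$$g(z)=\sum_{(i,j)}f_{ij}(z_j-z_i)+\sum_{j\in X}h_jz_j,\qquad f,h\ge0,$$

*where the first sum runs over the arcs inside $X$.*

A cost function is nonnegative on $\mathcal K(X)$, but it need not increase with the pit. For pits $Y,Z$ of $X$ we have

$$g(Y\cup Z)+g(Y\cap Z)=g(Y)+g(Z).\tag{5}$$

If vectors on a pit $Z$ are extended by zeros, $g$ becomes a cost function on $Z$. Its item coefficients are then $h_j+\sum_{i\in X\setminus Z}f_{ij}$.

## 3 Covering a Pit by Small Pits

Throughout this section the instance is a mine, and "can be computed" means in polynomial time.

### 3.1 A Single Split

The first lemma is a standard consequence of region growing [15].

**Lemma 3.** *Let $d$ be a pseudometric on at most $n$ points, and let $i,j$ be independent with law $\mu$. A 1-Lipschitz function $\phi$ with $\mathbb E|\phi_i-\phi_j|\ge\mathbb E\,d(i,j)/(128\Lambda)$ can be computed.*

*Proof.* Let $D=\mathbb E\,d(i,j)>0$. Suppose that some ball $B$ of radius $D/4$ has mass at least $1/8$, and take $\phi=d(\cdot,B)$. Since $d(i,j)\le\phi_i+\phi_j+D/2$, we have $\mathbb E\phi_i\ge D/4$. Thus $\mathbb E|\phi_i-\phi_j|\ge D/32$.

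Otherwise put $s=D/(4\Lambda)$ and repeat the following while any mass remains. Take a remaining point of largest mass. Let $r\ge0$ be the least integer such that the remaining mass within distance $(r+1)s$ of it is at most twice that within distance $rs$. Then $r\le\log n$. Make a cluster of the remaining points within distance $rs$, and remove all points within distance $(r+1)s$.

The clusters have total mass at least $1/2$, each has mass below $1/8$, and they are more than $s$ apart. Let $B$ be a union of clusters with mass in $[1/8,1/4]$. Then $\phi=d(\cdot,B)$ gives $\mathbb E|\phi_i-\phi_j|\ge s/32$. □

We now show that if every neighbourhood has a cheap fractional cover, then a band can be split into two pits with a cheap overlap.

**Lemma 4.** *Let $g$ be a cost function on a nonempty band $X$, with all $h_j>0$. Let $\zeta\in\mathcal K(X)$ satisfy $\zeta\ge1$. Suppose that for each $v\in X$ there is $y^v\in\mathcal K(X)$ with $g(y^v)\le\gamma$ and with $y^v_j\ge1$ whenever $d_\zeta(v,j)\le1$. Then from $g$ alone one can compute nonempty pits $X_1,X_2$ of $X$, with union $X$, such that*

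$$g(X_1\cap X_2)\le 2^{11}\Lambda\,\frac{\sqrt{\gamma\,g(\zeta)}}{g(X)}\,\min\{g(X_1),g(X_2)\}.$$

*Proof.* If $X$ is disconnected we may take $X_1\cap X_2=\emptyset$, so suppose that it is connected. Let $i,j$ be independent with law $\mu=h/g(X)$, and define

$$\lambda=\min\{g(z):z\in\mathcal K(X),\ \mathbb E[z_i+z_j+d_z(i,j)]\ge1\}.$$

With variables for the distances, this is a linear program. Its value is positive because $h>0$.

We first bound $\lambda$. For a path $W$, let $\ell_z(W)$ be its length under $z$ plus the values of $z$ at its two ends. This is linear in $z\in\mathcal K(X)$, and it is at least twice the largest value of $z$ on $W$. Apply the minimax theorem on the polytope $\{z\in\mathcal K(X):g(z)=1\}$. It gives a random path $W$, whose ends are independent with law $\mu$, such that

$$\lambda\,\mathbb E\,\ell_z(W)\le g(z)\qquad\text{for all }z\in\mathcal K(X).\tag{6}$$

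Mark the first item of $W$. Moving along $W$, mark each item whose $\zeta$-distance along $W$ from the previous mark exceeds 1. At most $\ell_\zeta(W)$ items are marked. Let $y^W$ be the sum of their vectors $y^v$. Then $g(y^W)\le\gamma\ell_\zeta(W)$, and $y^W\ge1$ on every item of $X$ required by an item of $W$.

Let $W'$ be an independent copy of $W$. Given $W$, the probability that $W'$ contains such an item is at most

$$\tfrac12\mathbb E\,\ell_{y^W}(W')\le\frac{\gamma\,\ell_\zeta(W)}{2\lambda},$$

by (6). Using symmetry and (6) again, $W$ and $W'$ are linked with probability at most $\gamma g(\zeta)/\lambda^2$.

Now choose five independent items with law $\mu$. Join each pair, independently, by a path with the conditional law of $W$ given its ends. Each of the 15 pairs of paths with disjoint indices has the law of $(W,W')$. By Lemma 2 one of these pairs is always linked. Hence $\lambda^2\le15\gamma g(\zeta)$.

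It remains to round an optimal $z$. Take $\phi$ from Lemma 3 for $d_z$, and for $t\in\mathbb R$ set

$$X_1(t)=\{j:\phi_j-z_j\le t\},\qquad X_2(t)=\{j:\phi_j+z_j>t\}.$$

These sets cover $X$. They are pits of $X$, because $|\phi_i-\phi_j|\le z_j-z_i$ on every arc $(i,j)$. Item $j$ lies in both for an interval of length $2z_j$, so

$$\int g(X_1(t)\cap X_2(t))\,dt=2\lambda.$$

On the other hand,

$$\int\mu(X_1(t))\,\mu(X_2(t))\,dt=\mathbb E(\phi_j-\phi_i+z_i+z_j)^+\ge\tfrac12\mathbb E\big[|\phi_i-\phi_j|+z_i+z_j\big]\ge\frac1{256\Lambda}.$$

So one of the $O(n)$ distinct pairs has $\mu(X_1)\mu(X_2)>0$ and $g(X_1\cap X_2)\le512\Lambda\lambda\,\mu(X_1)\mu(X_2)$. The claim follows, since $\mu(X_s)\le g(X_s)/g(X)$ for $s=1,2$. □

### 3.2 Repeated Splitting

To split repeatedly we need the hypothesis of Lemma 4 inside every part. We obtain it from the following condition, in which $\varepsilon,\gamma\in(0,1]$ and $\Gamma\ge1$.

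**Condition 1.** *We are given a band $\mathcal F$, a cost function $g_0$ on it, and $x\in\mathcal K(\mathcal F)$ with $0<x\le1$ and $g_0(x)\le\Gamma$. For each $v\in\mathcal F$ we are given a pit $B_v$ of $\mathcal F$ with $g_0(B_v)\le\gamma$ that contains every $j$ with $d_x(v,j)\le\varepsilon x_v/2$.*

**Lemma 5.** *Under Condition 1, one can compute a vector $\nu\ge\gamma/n$ with $\nu x\le4\Gamma$ such that the cost function $g(z)=g_0(z)+\nu z$ has the following properties for some $\zeta\in\mathcal K(\mathcal F)$ with $\zeta\ge1$.*

*(i) $g(B_v)\le5\Lambda\gamma$ for all $v$.*

*(ii) For each pit $X$ of $\mathcal F$, the restriction $\zeta|_X$ satisfies $g(\zeta|_X)\le16\Lambda g(X)/\varepsilon$.*

*(iii) For each $v$ there is a nonnegative combination $y^v$ of the vectors $\chi_{B_{v'}}$, with coefficients summing to 2, such that $y_j^v\ge1$ whenever $d_\zeta(v,j)\le1$.*

*Proof.* Let $\alpha=\Gamma/(n\gamma)\ge1/n$. We keep a list $v_1,v_2,\dots$, which initially contains each item of $\mathcal F$ once. With $f$ denoting the arc coefficients of $g_0$, put

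$$y=x+\alpha\sum_s\chi_{B_{v_s}},\qquad \psi_j=\sum_if_{ij}(y_j-y_i).$$

While some $v$ has $\sum_{j\in B_v}\psi_j/y_j>3\Lambda\gamma$, append $v$ to the list. No $\psi_j$ ever decreases. During the first $n$ steps,

$$\sum_j\psi_j\le g_0(y)\le\Gamma+2n\alpha\gamma=3\Gamma.$$

Just before the $r$th appended pit containing $j$, we have $y_j\ge r\alpha$. If $n$ steps took place, summing their defining inequalities would give

$$3\Lambda\gamma n<3\Gamma\sum_{r=1}^n\frac1{r\alpha}\le3\Lambda\gamma n.$$

Hence the process stops in fewer than $n$ steps, with $\alpha\le y\le3n\alpha$. Define

$$\nu_j=\frac{\psi_j}{y_j}+\frac\gamma n,\qquad \zeta_j=\frac8\varepsilon\Big(1+\ln\frac{y_j}{\alpha}\Big).$$

Since $x\le y$, we have $\nu x\le3\Gamma+\gamma\le4\Gamma$. The stopping rule gives (i).

For $s\in[1/(3n),1]$ we have $-\ln s\le(1-s)(1+\ln(3n))$. Thus $\ln(y_j/y_i)\le\Lambda(y_j-y_i)/y_j$ on every arc $(i,j)$. The arcs inside $X$ therefore contribute at most $8\Lambda\nu(X)/\varepsilon$ to $g(\zeta|_X)$. As $\zeta\le8\Lambda/\varepsilon$, the other terms contribute at most $8\Lambda g(X)/\varepsilon$. This proves (ii).

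For (iii), take

$$y^v=\frac2{y_v}\Big(x_v\chi_{B_v}+\alpha\sum_{s:\,v\in B_{v_s}}\chi_{B_{v_s}}\Big).$$

Consider a path from $v$ to $j$ of $\zeta$-length at most 1. Along it $y\le2y_v$, so its $y$-length is at most $\varepsilon y_v/4$.

Each listed pit that contains $v$ but not $j$ contributes at least $\alpha$ to this length. If $j\notin B_v$, then $x$ contributes at least $\varepsilon x_v/2$. So the terms in the bracket that omit $j$ have total coefficient at most $(2/\varepsilon)(\varepsilon y_v/4)=y_v/2$. Hence $y_j^v\ge1$. □

Fix this $g$. For a pit $X$ of $\mathcal F$, let $\hat X$ be the smallest pit that minimizes $g$ among the pits of $\mathcal F$ containing $X$. It exists by (5), and it is found by a minimum cut computation. Call $X$ **saturated** if $\hat X=X$. Every $\hat X$ is saturated. If $X\subseteq Y$, then (5) gives $g(\hat X\cap\hat Y)\le g(\hat X)$, so $\hat X\subseteq\hat Y$.

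**Lemma 6.** *Suppose that Condition 1 holds with $\gamma\le2^{-40}\varepsilon\delta\beta^2\Lambda^{-6}$, where $\beta,\delta\in(0,1]$. For every saturated pit $X$ of $\mathcal F$, one can compute pits $Z_s$ of $\mathcal F$ with union $X$ such that*

$$g(Z_s)\le\delta\ \text{ for all }s,\qquad\sum_sg(Z_s)\le(1+\beta)g(X).$$

*Proof.* Assume that $X\ne\emptyset$. We keep a list of nonempty saturated pits with union $X$, starting with $X$ itself. For any saturated $Z$, (5) gives

$$g(B_v\cap Z)\le g(B_v)\le5\Lambda\gamma.\tag{7}$$

Suppose that a listed pit $Z$ has $g(Z)>\delta$. By (7) and Lemma 5, Lemma 4 applies on $Z$ with $\zeta|_Z$ and $y^v|_Z$, and with $10\Lambda\gamma$ in place of $\gamma$. It returns pits $Y_1,Y_2$ with $g(Y_1\cap Y_2)\le\tau\min\{g(Y_1),g(Y_2)\}$, where

$$2^{15}\Lambda^2\sqrt{\gamma/(\varepsilon\delta)}\ \le\ \tau:=\beta/(32\Lambda).$$

Replace $Z$ by $\hat Y_1$ and $\hat Y_2$. Both lie in $Z$.

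We claim that the sum of $g^{1+4\tau}$ over the list does not increase. Scale so that $g(Z)=1$, and let $g_1\le g_2$ be the costs of $Y_1$ and $Y_2$. By (5), $g_1+g_2\le1+\tau g_1$. Hence $g_2\le1$ and $g_1\le2/3$. Since $(2/3)^{4\tau}\le1-\tau$,

$$g_1^{1+4\tau}+g_2^{1+4\tau}\le(1-\tau)g_1+g_2\le1.$$

Saturation does not increase either cost, which proves the claim.

Every listed pit costs at least $\gamma/n$. The sets $B_v\cap X$ cover $X$, so (5) and (7) give $g(X)\le5n\Lambda\gamma$. The total cost of the list is therefore always at most

$$(5n^2\Lambda)^{4\tau}g(X)\le e^{12\Lambda\tau}g(X)\le(1+\beta)g(X).$$

In particular the list never has more than $10n^2\Lambda$ members, so the process ends in polynomial time. □

## 4 Branching and Rounding

The algorithm looks for a fractional point at which a little extra capacity buys a definite gain in value. It then uses that gain to pay for the overlaps in Lemma 6. If there is no such point, it branches on better information about an optimal solution.

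Scale the weights so that every $b^k=1$, and assume that $1/\varepsilon\ge20$ is an integer. We will obtain a pit in $P_{13\varepsilon}$, which suffices after rescaling $\varepsilon$. Set

$$\Gamma=\frac m{\varepsilon^2},\qquad t_0=\frac{\varepsilon}{nc_{\max}+1},\qquad \beta=\frac{\varepsilon}{40\Gamma\lceil\log(1/t_0)\rceil},$$

$$\delta=\frac\varepsilon{m^2},\qquad\gamma=\frac{\varepsilon\delta\beta^2}{2^{40}\Lambda^6},\qquad\eta=\frac{\varepsilon^2\gamma}9.$$

Then $1/\eta=(m\log(2nc_{\max})/\varepsilon)^{O(1)}$. In this section "efficiently" means in time polynomial in $L$ and $1/\eta$.

### 4.1 Accounts and Predictions

**Definition 3.** *An **account** is an identity $cx=\pi+q(x)-\kappa(x)$, valid for all $x$, in which $\pi$ is a constant and*

$$q(x)=\sum_j\big(q_j^+x_j+q_j^-(1-x_j)\big),$$

$$\kappa(x)=\sum_{(i,j)\in\mathcal S}f_{ij}(x_j-x_i)+\sum_j\big(h_j^+x_j+h_j^-(1-x_j)\big),$$

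*with $q^\pm,h^\pm,f\ge0$. Its **turnover** is $\Phi=\kappa+\varepsilon q$. It is **basic** if $(q^\pm,h^\pm,f)$ is a vertex of the polyhedron of all accounts.*

An account writes the value as revenue minus cost, and both are nonnegative on $O$. For $x\in O$ define the **margin**

$$\Delta(x)=\max\{c(u-x):u\in O,\ u\le(1+\varepsilon)x,\ 1-u\le(1+\varepsilon)(1-x)\}.\tag{8}$$

**Lemma 7.** *The margin $\Delta(x)$ is the minimum of $\Phi(x)$ over the basic accounts. If $u$ is optimal in (8), then every account satisfies $\kappa(u)\le\Phi(x)-\Delta(x)$.*

*Proof.* Consider maximizing $cu$ under the constraints of (8). Give multipliers $f,h^+,h^-$ to the constraints of $O$, and $q^+,q^-$ to the other two families. The feasible dual solutions are exactly the accounts, and the dual objective is $\pi+(1+\varepsilon)q(x)=cx+\Phi(x)$. This proves the first claim. The second follows from $q(u)\le(1+\varepsilon)q(x)$, which gives $c(u-x)\le\Phi(x)-\kappa(u)$. □

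Given an account and a number $\rho\ge1$, put

$$w_j=\sum_ka_j^k+q_j^-/\rho,\qquad\|z\|_w^2=\sum_jw_jz_j^2.$$

A **prediction** is a vector $r\in\{0,1/J,\dots,1\}^{\mathcal N}$, where $J=1+\lceil w(\mathcal N)/\eta\rceil$. Its **error** is the affine function

$$D_r(x)=\sum_jw_j\big(x_j(1-r_j)^2+(1-x_j)r_j^2\big)=\sum_jw_jx_j(1-x_j)+\|x-r\|_w^2.\tag{9}$$

For $x\in O$, the error is minimized by a nearest prediction $r'$, and $\|x-r'\|_w^2\le\eta$.

A **node** consists of an integer $V\ge0$, an account, a number $\rho\ge1$, a prediction $r$ and a number $\sigma\ge0$. Fix an optimal solution $x^*$. The node is **correct** if

$$V=cx^*,\qquad\Phi(x^*)\le\rho-1,\qquad D_r(x^*)\le\sigma.$$

Whenever the account changes we *reset* the prediction. We take $r_j=1$ if $q_j^-/\rho\ge\sum_ka_j^k$, and $r_j=0$ otherwise, and we set $\sigma=2m+2/\varepsilon$. If $\Phi(x^*)\le\rho-1$, then

$$D_r(x^*)\le2\sum_ka^kx^*+2q(x^*)/\rho\le\sigma.$$

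With each node we associate the polytope $R$ of all $x\in O$ satisfying

$$cx\ge V,\qquad a^kx\le1\ \ (k=1,\dots,m),\qquad\Phi(x)\le\rho-1,\qquad D_r(x)\le\sigma,\tag{10}$$

$$\Phi'(x)\ge(1-\eta)\rho-1\qquad\text{for the turnover }\Phi'\text{ of every basic account},\tag{11}$$

$$D_{r'}(x)\ge\sigma-\eta\qquad\text{for every prediction }r'.\tag{12}$$

The inequalities (11) and (12) are not asserted to hold at $x^*$. They say that neither the account nor the prediction can be improved by much.

Let $R^+$ be the lift-and-project closure [1] of $R$. Thus $x\in R^+$ if there are vectors $z^v$, $v\in\mathcal N$, with $z^v_v=x_v$ such that

$$\alpha z^v\le\alpha_0x_v,\qquad\alpha(x-z^v)\le\alpha_0(1-x_v)\tag{13}$$

for each defining inequality $\alpha x\le\alpha_0$ of $R$. This set may or may not be empty, and we treat the two cases in turn.

### 4.2 Case 1: Empty Closure, $R^+=\emptyset$

The inequalities (11) can be separated by Lemma 7, and (12) by rounding to a nearest prediction. Their encoding lengths are polynomially bounded. We can therefore separate (13). The ellipsoid method [9, Chapter 6] then efficiently finds either a solution of (13), or polynomially many of its inequalities that are already inconsistent.

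**Procedure 1.** *If $R^+=\emptyset$, list the inequalities (11) and (12) used in the inconsistent subsystem, and create the following children.*

1. *For each listed account, if $(1-\eta)\rho\ge1$, adopt that account, replace $\rho$ by $(1-\eta)\rho$, and reset the prediction.*
2. *For each listed prediction, if $\sigma\ge\eta$, adopt that prediction and replace $\sigma$ by $\sigma-\eta$.*

**Lemma 8.** *A correct node with $R^+=\emptyset$ has a correct child.*

*Proof.* The point $x^*$ lies in $O$ and satisfies (10). If it also satisfied all the listed inequalities, then $x=x^*$ and $z^v=x_v^*x^*$ would solve the inconsistent subsystem. So it violates one of them. Turnovers and errors are nonnegative at $x^*$, so the corresponding child is created, and it is correct. □

### 4.3 Case 2: Non-empty Closure, $R^+\neq\emptyset$

Let $x\in R^+$, so that $x\in R$. For $x_v>0$ put $x^v=z^v/x_v$. Then

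$$x^v\in R,\qquad x_v^v=1,\qquad x-x_vx^v\in\mathcal K(\mathcal N).\tag{14}$$

Let $u$ and $u^v$ be optimal in (8) for $x$ and $x^v$. Lemma 7, (10) and (11) give

$$cu\ge V-1+(1-\eta)\rho,\qquad\kappa(u)\le\eta\rho,\qquad\kappa(u^v)\le\eta\rho.\tag{15}$$

Applying (12) to a nearest prediction and using (9) and (10), we see that every $x'\in R$ has $\|x'-r\|_w^2\le2\eta$. Hence

$$\|x^v-x\|_w^2\le8\eta.\tag{16}$$

Let $T_0=\{x\ge1-4\varepsilon\}$, and let $\mathcal F$ be the band $\{0<x<1-4\varepsilon\}$. For any set $X$ define

$$\partial(X)=\sum_{j\in X}\Big(h_j^++\sum_{i\notin X:\,(i,j)\in\mathcal S}f_{ij}\Big).$$

This function is subadditive, and $\partial(X\setminus T)\le\partial(X)$ for every pit $T$. On the pits of $\mathcal F$ it is given by a cost function, which we also call $\partial$.

If $U$ is a pit contained in the support of $x$, then

$$\partial(U\cap\mathcal F)\le\kappa(U).\tag{17}$$

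Indeed, an arc $(i,j)$ with $i\in U$ and $j\in\mathcal F$ has $i\in\mathcal F$, so every term on the left also occurs on the right.

**Lemma 9.** *Condition 1 holds for $\mathcal F$, $x|_{\mathcal F}$ and $g_0(z)=\partial(z)/\rho+wz$, with pits $B_v$ that can be found efficiently.*

*Proof.* Integrating (17) over the level sets of $x$ gives $\partial(x|_{\mathcal F})\le\kappa(x)\le\rho$. Also

$$\sum_{j\in\mathcal F}q_j^-x_j\le\frac{q(x)}{4\varepsilon}\le\frac{\rho}{4\varepsilon^2}.$$

Thus $g_0(x|_{\mathcal F})\le1+m+1/(4\varepsilon^2)\le\Gamma$.

Fix $v\in\mathcal F$. By (15) there is $t\in[1-2\varepsilon,1-\varepsilon]$ with $\kappa(\{u^v\ge t\})\le\eta\rho/\varepsilon$. This level set lies in the support of $x$, by (8) and (14). Let $B_v$ be its intersection with $\mathcal F$.

Each $j\in B_v$ has $x_j^v\ge(1-2\varepsilon)/(1+\varepsilon)\ge1-3\varepsilon$, and so $x_j^v-x_j\ge\varepsilon$. By (16), $w(B_v)\le8\eta/\varepsilon^2$. Together with (17) this gives $g_0(B_v)\le9\eta/\varepsilon^2=\gamma$.

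Finally, (14) shows that the $x^v$-length of an arc is at most its $x$-length divided by $x_v$. If $d_x(v,j)\le\varepsilon x_v/2$, then $1-x_j^v\le\varepsilon/2$. Hence $1-u_j^v\le\varepsilon$, and $j\in B_v$. □

Take $\nu$ and $g$ from Lemma 5. Let $U_t=\{u\ge t\}$ and $I=[t_0,1-5\varepsilon]$. For $t\in I$, (8) gives $T_0\subseteq U_t\subseteq\{x\ge t/2\}$. Define

$$X_t=U_t\cap\mathcal F,\qquad\hat U_t=T_0\cup\hat X_t,\qquad e_t=\partial(X_t)/\rho+\beta g(X_t).$$

The sets $\hat U_t$ are nested pits. We have $(w+\nu)(X_t)\le10\Gamma/t$, so (17) gives $e_t\le2\kappa(U_t)/\rho+10\beta\Gamma/t$. By (15) and the choice of $\beta$,

$$\int_Ie_t\,dt\le2\eta+10\beta\Gamma\ln(1/t_0)\le\varepsilon/2.\tag{18}$$

Write $\tilde c_t=c(U_t)-2\rho e_t$ and $\tilde a^k_t=a^k(U_t)+2e_t$. The next lemma interpolates between two pits, which is the step that the gap problem asks for.

**Lemma 10.** *Let $t\in I$. Then $c(\hat U_t)\ge\tilde c_t$ and $a^k(\hat U_t)\le\tilde a_t^k$ for all $k$. Moreover, given $\theta\in[0,1]$ and a pit $T$ with $T_0\subseteq T\subseteq\hat U_t$, one can efficiently find a pit $Y$ with $T\subseteq Y\subseteq\hat U_t$ such that*

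$$c(Y)\ge(1-\theta)c(T)+\theta\tilde c_t,\qquad a^k(Y)\le(1-\theta)a^k(T)+\theta\tilde a_t^k+m\delta\quad\text{for all }k.$$

*Proof.* For any pits $T\subseteq Y$, summing the coefficients of the account over $Y\setminus T$ gives

$$c(Y\setminus T)=p(Y\setminus T)-q^-(Y\setminus T)-\partial(Y\setminus T),\tag{19}$$

where $p_i=q_i^++h_i^-+\sum_{j\in T}f_{ij}\ge0$. Since $g(\hat X_t)\le g(X_t)$,

$$w(\hat X_t\setminus X_t)+\partial(\hat X_t)/\rho\le\partial(X_t)/\rho\le e_t.$$

Applying (19) to $U_t\subseteq\hat U_t$, we obtain

$$c(\hat U_t)\ge c(U_t)-\rho e_t,\qquad a^k(\hat U_t)\le a^k(U_t)+e_t.\tag{20}$$

This proves the first claim.

Cover $\hat X_t$ by pits $Z_s$ as in Lemma 6, and let $\omega_j\ge1$ be the number of them that contain $j$. Subtracting $(w+\nu)(\hat X_t)$ from both sides of the bound in that lemma gives

$$\sum_s\partial(Z_s)/\rho+\sum_{j\in\hat X_t}w_j(\omega_j-1)\le\partial(\hat X_t)/\rho+\beta g(\hat X_t)\le e_t.\tag{21}$$

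Partition $E=\hat U_t\setminus T$ into sets $E_s\subseteq Z_s$. With $p$ defined from the given $T$, put

$$\bar c_s=p(E_s)-q^-(Z_s\setminus T)-\partial(Z_s),\qquad\bar a_s^k=a^k(Z_s\setminus T)\le\delta.$$

The union of $T$ with any subfamily of the $Z_s$ is a pit. By (19) and subadditivity, its value exceeds $c(T)$ by at least the sum of the corresponding $\bar c_s$. Its $k$th weight exceeds $a^k(T)$ by at most the sum of the corresponding $\bar a_s^k$. Over the whole family, (19) and (21) give

$$\sum_s\bar c_s\ge c(E)-\rho e_t,\qquad\sum_s\bar a_s^k\le a^k(E)+e_t.\tag{22}$$

Maximize $\sum_s\bar c_s\xi_s$ subject to $0\le\xi\le1$ and $\sum_s\bar a_s^k\xi_s\le\theta\sum_s\bar a_s^k$ for all $k$. The constant vector $\theta$ is feasible, and a basic optimal solution has at most $m$ fractional entries. Round each of them up if $\bar c_s\ge0$, and down otherwise. This loses no value and adds at most $m\delta$ to each weight. Let $Y$ be the union of $T$ with the selected $Z_s$. The claim follows from (20) and (22). □

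**Lemma 11.** *At any node of a mine with $R^+\ne\emptyset$, one can efficiently find a pit $Y$ with $c(Y)\ge V$ and $a^k(Y)\le1+13\varepsilon$ for all $k$.*

*Proof.* For $t>1-5\varepsilon$ we have $a^k(U_t)\le a^ku/t\le1+13\varepsilon$. If such a pit has value at least $V$, we return it. Otherwise $c(U_t)-V+1\le0$ for all these $t$.

By (15), $\int_0^1(c(U_t)-V+1)\,dt\ge(1-\eta)\rho$. The range $t<t_0$ contributes at most $\varepsilon\le\varepsilon\rho$ to this integral. Using (18), we get

$$\int_I(\tilde c_t-V+1)\,dt\ge(1-\eta-2\varepsilon)\rho>0,\qquad\int_I\tilde a_t^k\,dt\le1+2\varepsilon.$$

The interval $I$ has length at least $1-6\varepsilon$. So the average of $\tilde c_t$ over $I$ exceeds $V-1$, and the average of each $\tilde a_t^k$ is at most $1+12\varepsilon$.

There are at most $n+1$ distinct sets $U_t$. A basic solution of a linear program gives the same bounds for a convex combination of at most $m+1$ of them. Let these have indices $t(0)>t(1)>\cdots$ and positive coefficients $\lambda_0,\lambda_1,\dots$.

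Start from $Y_0=\hat U_{t(0)}$. Obtain $Y_s$ from Lemma 10 with

$$T=Y_{s-1},\qquad t=t(s),\qquad\theta=\lambda_s/(\lambda_0+\dots+\lambda_s).$$

By induction, the last pit $Y$ satisfies

$$c(Y)\ge\sum_s\lambda_s\tilde c_{t(s)}>V-1,\qquad a^k(Y)\le\sum_s\lambda_s\tilde a^k_{t(s)}+m^2\delta\le1+13\varepsilon.$$

Since values are integers, $c(Y)\ge V$. □

Combining the two cases gives the main result.

**Theorem 1.** *There is a deterministic algorithm that, given a mine and a rational $\varepsilon\in(0,1]$, finds $y\in P_\varepsilon$ with $cy\ge\max\{cx:x\in P\}$. Its running time is $L^{(m\log(2nc_{\max})/\varepsilon)^{O(1)}}$.*

*Proof.* Create one root for each $V\in\{0,\dots,nc_{\max}\}$. Give it the account in which $q^+$ and $h^+$ are the positive and negative parts of $c$ and all other coefficients vanish. Take $\rho=nc_{\max}+1$ and reset the prediction. One of these roots is correct.

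At each node apply Procedure 1 if $R^+=\emptyset$, and Lemma 11 otherwise. Return the most valuable pit found.

Along any branch the account changes at most $\eta^{-1}\ln(nc_{\max}+1)$ times. For each account the prediction changes at most $(2m+2/\varepsilon)/\eta$ times. The depth is therefore $(m\log(2nc_{\max})/\varepsilon)^{O(1)}$. The data of a node, the work done there and the number of its children are all polynomial in $L$ and $1/\eta$. This gives the time bound.

By Lemma 8 some correct node has $R^+\ne\emptyset$. At that node, Lemma 11 returns a pit of value at least $cx^*$. □

## 5 Application to Separation and Comparison with Other Approaches

Theorem 1 accepts objectives of either sign. It can therefore produce inequalities with coefficients of either sign, as is needed for the strengthened clique inequalities $\sum_{j\in\mathcal C}x_j\le x_i$ of [4].

**Theorem 2.** *Given a mine, a rational point $\bar x\in[0,1]^{\mathcal N}$ and rational $\varepsilon,\xi\in(0,1]$, one can find in time $L^{(m\log(2n/\xi)/\varepsilon)^{O(1)}}$ either*

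*(i) an inequality that is valid for $conv(P)$ and violated by $\bar x$, or*

*(ii) a convex combination of points of $P_\varepsilon$ within Euclidean distance $\xi$ of $\bar x$.*

*Here $L$ includes the lengths of $\bar x$, $\varepsilon$ and $\xi$.*

*Proof.* We use the classical perceptron argument. Start with $s=0$ and repeat the following $N=\lceil2n/\xi^2\rceil$ times. Let $c$ be a nearest integer vector to $s$, and obtain $y$ from Theorem 1. The inequality $cx\le cy$ is valid for $conv(P)$. If $\bar x$ violates it, stop. Otherwise replace $s$ by $s+\bar x-y$.

Before each update we have $s(\bar x-y)\le n/2$, so the update increases $\|s\|_2^2$ by at most $2n$. After $N$ updates, the average of the points $y$ is at distance $\|s\|_2/N\le\xi$ from $\bar x$. Throughout, $c_{\max}\le N$. □

Thus a cut is found whenever $\bar x$ violates *any* valid inequality for $conv(P_\varepsilon)$ by more than $\xi$ times the norm of its coefficient vector. That inequality may be a clique inequality, a lifted cover inequality, or a member of no known family. No lifting problem is solved.

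A small example shows why pairwise conflicts, and approximations of the revenue, do not give such a guarantee. Take one waste item of weight 0 and value $1-b$, where $b\ge2$ is the capacity. Add $N>b$ ore items of weight 1 and value 1, each requiring the waste item. The optimal value is 1.

The conflict graph of this instance has no edges. The point with all coordinates $b/N$ therefore satisfies the linear relaxation and every clique inequality, and its value tends to $b$ as $N$ grows. On the other hand, a pit that misses only a fraction $1/b$ of the optimal revenue has no profit at all.

Some restriction on the precedence graph appears to be necessary. Represent the vertices of a graph by items of weight 1 and value 0. Represent each edge by an item of weight 0 and value 1 that requires its two ends. Theorem 1 for such instances would give a quasi-polynomial approximation scheme for the densest $k$-subgraph problem, by discarding the surplus vertices. Khot's reduction [13] excludes this unless SAT has randomized algorithms running in time $2^{n^\alpha}$ for every $\alpha>0$.

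## 6 Conclusions and Future Work

In a mine, an arbitrarily small relative increase in capacity allows the full optimal net value to be attained in quasi-polynomial time. This holds for a fixed number of capacities and for values with polylogarithmically many digits. The same method gives approximate separation over the whole PCKP polyhedron. The geometry enters only through Lemma 2.

The exponent in the running time is large, and the algorithm is not intended for computation in its present form. We have not obtained polynomial running time, removed $c_{\max}$ from the exponent, or met the capacities exactly. We leave these questions open, together with the extension to schedules over several periods.
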